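\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\partial}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Fbar}{\overline{\mathcal{F}}}
\newcommand{\ftil}{\widetilde f}
\newcommand{\gtil}{\widetilde g}
\newcommand{\degD}{\deg_{\partial}}
\DeclareMathOperator{\gcrd}{gcrd}
\DeclareMathOperator{\lcoeff}{lcoeff}
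\DeclareMathOperator{\topf}{top}

\title{Generic Existence of Approximate Greatest Common Right Divisors under
Uniform, Monotone and Total Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Greatest Common Right Divisor (GCRD) problem asks for the pair
of real differential polynomials nearest to a given pair, among those with a
GCRD of order at least $D$. Giesbrecht, Haraldson and Kaltofen showed that there
may be no nearest pair, and gave an existence theorem in which a norm bound is
imposed on the unknown GCRD.

We remove that bound for almost all inputs, provided that the permitted
coefficient degrees are uniform, non-decreasing in the power of $\D$, or given
by a total degree equal to the order. For all orders and every $D$, each input
outside a proper algebraic set has a unique nearest pair with the prescribed
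orders. This pair and its GCRD depend analytically on the input, whatever the
size of the residual.

For uniform degree bounds the inputs without a solution have codimension exactly
one. If moreover $D=1$ and the orders are allowed to drop, their Zariski closure
is an explicit quadric. Some restriction on the degree bounds is necessary: for
a sparse degree structure, existence fails on a non-empty open set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The common solutions of two linear differential operators are described by their
GCRD. Its exact theory begins with \citet{Ore33}, and \citet{Li98} develops the
corresponding subresultants. For inexact coefficients, \citet{GH14} compute
nearby operators with a non-trivial GCRD, and \citet{GHK} pose the problem of
finding the nearest such operators. The feasible set of that problem is not
closed, and their Example~3.5 has no minimizer. Their existence theorem
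(Theorem~3.3 and Corollary~3.4) therefore restricts the search to pairs whose
normalized GCRD $h$ satisfies $\norm{h}\le\Omega$, for a constant $\Omega$ fixed
in advance. It does not say for which inputs the original problem has a
solution, nor whether the solution is unique. We know of no later improvement.

The norm bound comes from the work of \citet{KYZ06,KYZ07} on commutative
polynomials. In that setting one can instead close the feasible set by admitting
common roots at infinity, as \citet{UM17} do, although the answer then need not
have a common divisor in the usual sense. There are also general results on best
approximation. Nearest points in a \emph{closed} semialgebraic set are
generically unique \citep{FS13}. Over the complex numbers,
\citet[Corollary~4.5]{QML20} show that the nearest point of a variety
generically avoids any nowhere dense subvariety, which yields generic existence.
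Over the reals this principle is false, as low-rank tensor approximation shows
\citep{dSL08}. We will see that it can fail for the approximate GCRD as well.

Our aim is to prove existence over $\RR$ with no condition on the GCRD, its
cofactors, or the residual. The main result, Theorem~\ref{thm:main}, applies
when the degree bounds on the coefficients are non-decreasing in the power of
$\D$, or come from a total degree equal to the order. The first case includes
the uniform bound of \citet[Theorem~3.3]{GHK}, with no additional constraints.
For every $D$, and every input outside a proper algebraic set, the global
minimum is attained at a unique pair, which varies analytically with the input.
The proof constructs a curve through each infeasible limit of feasible pairs.
The curve can be followed in both directions, so optimality of the limit forces
a non-trivial linear equation on the input.

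After the preliminaries, Section~\ref{sec:limits} constructs these curves.
Section~\ref{sec:opt} proves the main theorem. It also gives two checkable
conditions for existence, one of them valid under arbitrary closed constraints,
and draws consequences for conditioning and Newton iteration.
Section~\ref{sec:fail} shows that the codimension of the exceptional set cannot
be improved for uniform bounds, and that the main theorem does not extend to
arbitrary degree bounds.

\subsection{Preliminaries}

Let $K=\RR(t)$, and let $K[\D;']$ be the ring with commutation rule
$\D y=y\D+y'$. Put $W=\RR[t][\D;']$. We write $f=\sum_i f_i\D^i$ and call
$\degD f$ the \emph{order} of $f$. The monomials $t^j\D^i$ are taken as an
orthonormal basis of $W$, and $\norm{(f,g)}^2=\norm f^2+\norm g^2$.

Divisibility always refers to $K[\D;']$. Cofactors may have denominators even
when the divisor is primitive, as in $\D^2=(t^{-1}\D)(t\D-1)$. The
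\emph{normalized} GCRD is the unique associate $h\in W$ whose coefficients are
coprime and satisfy $\lcoeff_t\lcoeff_\D h=1$.

\begin{fact}[\citealp{Ore33}]
\label{fact:ore}
Let $f,g\in K[\D;']$ be non-zero, of orders $m,n$, and let $h=\gcrd(f,g)$ have
order $r$. Then $h$ generates the same left ideal as $f$ and $g$. The solutions
of $uf+vg=0$ are the left multiples of one pair $(u_0,v_0)$, of orders $n-r$ and
$m-r$.
\end{fact}

Fix integers $M,N,D$ with $1\le D\le\min\{M,N\}$.

\begin{definition}
Let $d_0,\dots,d_M,e_0,\dots,e_N\in\mathbb Z_{\ge0}\cup\{-\infty\}$, with
$d_M,e_N\ge0$. The associated \emph{degree structure} is the real vector space
$\calS=\calS_1\times\calS_2$ of pairs $(f,g)\in W^2$ with
\[
\degD f\le M,\quad \degD g\le N,\quad \deg f_i\le d_i,\quad \deg g_j\le e_j.
\]
We put $\eta=\dim\calS$ and say that $\calS$ is
\begin{itemize}
\item \emph{uniform} if all $d_i$ and $e_j$ equal the same $d$;
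\item \emph{monotone} if $d_0\le\dots\le d_M$ and $e_0\le\dots\le e_N$;
\item \emph{triangular} if $d_i=M-i$ and $e_j=N-j$ for all $i,j$.
\end{itemize}
\end{definition}

\begin{definition}
Let $\calG\subseteq\calS$ consist of the pairs with a common right divisor of
order at least $D$ (every operator divides $0$). Let $\calF\subseteq\calG$
consist of those whose orders are exactly $M$ and $N$, and let $\Fbar$ be its
Euclidean closure.
\end{definition}

Both sets contain $(\D^M,\D^N)$. Apart from an optional closed constraint, the
set $\calF_\Omega$ of \citet{GHK} is the part of $\calF$ on which the normalized
GCRD has norm at most $\Omega$.

\medskip\noindent
\textbf{Main Problem.} Given $x=(f,g)\in\calS$, minimize
\begin{equation}
\label{eq:problem}
\norm{f-\ftil}^2+\norm{g-\gtil}^2
\end{equation}
over $(\ftil,\gtil)\in\calF$. In the \emph{relaxed problem} we minimize over
$\calG$ instead.
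\medskip

We use the following standard results.

\begin{fact}[see \citealp{BCR98}]
\label{fact:sa}
A set defined from semialgebraic sets by a first-order formula is semialgebraic.
A semialgebraic subset of $\RR^\eta$ with empty interior lies in the zero set of
a non-zero polynomial. A semialgebraic map on an open subset of $\RR^\eta$ is
real analytic outside the zero set of some non-zero polynomial.
\end{fact}

\begin{fact}[see {\citealp[Theorem~1]{HS14}}]
\label{fact:unique}
If $Y$ is a non-empty closed subset of a Euclidean space, then almost every
point of that space has exactly one nearest point in $Y$.
\end{fact}

\section{Limits of Feasible Pairs via Linear Algebra}
\label{sec:limits}

For $z=(f,g)\in\calS$, let $S_D(z)$ be the subresultant matrix whose rows are
the coefficient vectors of
\[
f,\ \D f,\ \dots,\ \D^{N-D}f,\qquad g,\ \D g,\ \dots,\ \D^{M-D}g
\]
with respect to $1,\D,\dots,\D^{M+N-D}$. Its entries lie in $\RR[t]$ and depend
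linearly on $z$. Let $\calV$ be the set of $z$ for which the rows are dependent
over $K$. This is a real algebraic set, whose \emph{defining equations} are the
coefficients in $t$ of the maximal minors. We need the usual rank criterion in a
form that allows the orders to drop.

\begin{lemma}
\label{lem:rank}
\begin{enumerate}
\item[(i)] Let $z=(f,g)\in\calS$ have non-zero components of orders $m,n$ and a
GCRD of order $r$. Put $k=\min\{M-m,N-n\}$. The left nullspace of $S_D(z)$ has
dimension $\max\{0,r+k-D+1\}$. Thus $z\in\calV$ if and only if $r+k\ge D$.
\item[(ii)] $\calG\subseteq\calV$, and every $(f,g)\in\calV$ with
$(f_M,g_N)\ne(0,0)$ lies in $\calG$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nullspace consists of the solutions of $uf+vg=0$ with $\degD u\le N-D$ and
$\degD v\le M-D$. By Fact~\ref{fact:ore} these are the pairs $w(u_0,v_0)$ with
$\degD w\le r+k-D$. This proves (i), and (ii) for non-zero components. A pair
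with a zero component lies in $\calV$. If its other component has full order,
that component is a common right divisor of order at least $D$.
\end{proof}

In particular, $\calF=\{(f,g)\in\calV: f_M\ne0,\ g_N\ne0\}$ is semialgebraic, and
$\Fbar\subseteq\calV$.

\subsection{Restoring Lost Order}

The \emph{total degree} of a non-zero $f\in W$ is the largest $i+j$ such that
$t^j\D^i$ occurs in $f$. It is additive on products. Call $f$ \emph{regular} if
its order equals its total degree.

By Lemma~\ref{lem:rank}, a GCRD can fall short of order $D$ in the limit only to
the extent that both operators lose order. We restore this shared loss by
multiplying on the right, and the remaining loss by multiplying on the left.
Neither step requires any knowledge of the cofactors.

\begin{lemma}
\label{lem:restore}
Let $z=(f,g)\in\calV$ have non-zero components of orders $m,n$. Suppose that
$\calS$ is monotone, or that $\calS$ is triangular and $f,g$ are regular. Put
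$k=\min\{M-m,N-n\}$, $p=M-m-k$, $q=N-n-k$, and
\[
\gamma(s)=\bigl((1+s\D)^pf\,(1+s\D)^k,\ (1+s\D)^qg\,(1+s\D)^k\bigr).
\]
Then $\gamma(0)=z$, and $\gamma(s)\in\calF$ for all real $s\neq0$. In
$\gamma'(0)$, the coefficient of $\D^{m+1}$ in the first component is
$(M-m)f_m$, and that of $\D^{n+1}$ in the second is $(N-n)g_n$.
\end{lemma}

\begin{proof}
The coefficients of $\D^i$ in $f\D$ and $\D f$ are $f_{i-1}$ and $f_{i-1}+f_i'$.
So in the monotone case, multiplication by $\D$ on either side keeps an element
of $\calS_1$ of order less than $M$ inside $\calS_1$, and likewise for
$\calS_2$. In the triangular case the components of $\gamma(s)$ have total
degrees at most $M$ and $N$. Hence $\gamma(s)\in\calS$.

For $s\ne0$ the orders are exactly $M$ and $N$. The operator
$\gcrd(f,g)(1+s\D)^k$ is a common right divisor, of order at least $D$ by
Lemma~\ref{lem:rank}. Finally
$\gamma'(0)=(p\,\D f+k\,f\D,\ q\,\D g+k\,g\D)$, which gives the last claim.
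\end{proof}

\subsection{Total Degree Bounds}

In the triangular case an operator can lose order while keeping its total
degree, and then it cannot be multiplied by $\D$ within $\calS$. We use instead
the automorphism $\tau_s$ of $W$ defined by
\[
\tau_s(t)=t+s\D,\qquad \tau_s(\D)=\D\qquad(s\in\RR).
\]
It preserves total degree, and $\tau_sf$ is polynomial in $s$. Let
$\topf(f)\in\RR[t,\xi]$ be the part of $f$ of highest total degree, with $\D$
replaced by a commuting variable $\xi$. Then
\begin{equation}
\label{eq:top}
\topf(\tau_sf)(t,\xi)=\topf(f)(t+s\xi,\xi).
\end{equation}
Thus, for $f\neq0$, the operator $\tau_sf$ is regular whenever
$\topf(f)(s,1)\ne0$, which excludes finitely many $s$.

The map $\tau_s$ does not extend to $K[\D;']$, so its effect on the GCRD needs
an argument. We count dimensions in the total degree filtration, following
\citet{Ber72}.

\begin{lemma}
\label{lem:shear}
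If $f,g\in W$ are non-zero and $\tau_sf$ is regular, then
\[
\degD\gcrd(\tau_sf,\tau_sg)\ge\degD\gcrd(f,g).
\]
Consequently, if $\calS$ is triangular then $\tau_s\Fbar\subseteq\Fbar$ for all
$s$.
\end{lemma}

\begin{proof}
Let $r'$ and $r$ be the orders on the left and on the right. Put $I=Wf+Wg$ and
$I'=\tau_sI$, and let $B_\ell$ be the space of operators of total degree at most
$\ell$. Since $\tau_sB_\ell=B_\ell$,
\[
\chi(\ell):=\dim_\RR B_\ell/(B_\ell\cap I)=\dim_\RR B_\ell/(B_\ell\cap I').
\]
Non-zero elements of $I$ have order at least $r$. The monomials $t^j\D^i$ with
$i<r$ and $j\le\ell-r$ are therefore independent modulo $I$, and
$\chi(\ell)\ge r(\ell-r+1)$.

Let $m$ be the order of $\tau_sf$. By regularity its leading coefficient is
constant, and division by $\tau_sf$ does not raise total degree. So every
element of $B_\ell$ is congruent modulo $I'$ to an element of the subspace
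$T_\ell\subseteq B_\ell$ of operators of order less than $m$. We have
$\dim T_\ell\le m(\ell+1)$. Clearing denominators in a B\'ezout identity gives
some $h'\in I'$ of order $r'$, say of total degree $c$. The operators
$t^j\D^ih'$ with $0\le i<m-r'$ and $0\le j\le\ell-c-m$ are independent elements
of $T_\ell\cap I'$. For large $\ell$ it follows that
\[
r(\ell-r+1)\le\chi(\ell)\le r'(\ell+1)+(m-r')(c+m),
\]
and so $r\le r'$.

Now let $\calS$ be triangular and $z\in\calF$. For all but finitely many $s$,
the components of $\tau_sz$ are regular of orders $M$ and $N$, so
$\tau_sz\in\calF$. Continuity in $s$, and then in $z$, gives
$\tau_s\Fbar\subseteq\Fbar$.
\end{proof}

By the \emph{coordinates} of a pair we mean the real coefficients of the
monomials $t^j\D^i$ in its two components.

\begin{proposition}
\label{prop:curve}
Let $\calS$ be monotone or triangular, and let $z\in\Fbar\setminus\calF$. There
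is a polynomial curve $\gamma:\RR\to\Fbar$ with $\gamma(0)=z$ such that some
coordinate is zero in $z$ and non-zero in $\gamma'(0)$.
\end{proposition}

\begin{proof}
Write $z=(f,g)$. Suppose first that a component is zero, say $f=0$. Choose
$(f^{(\ell)},g^{(\ell)})\in\calF$ converging to $z$. Along a subsequence,
$f^{(\ell)}/\norm{f^{(\ell)}}$ converges to some $f^\circ\ne0$. Multiplying one
component by a non-zero real number preserves $\calF$, so
$\gamma(s)=(sf^\circ,g)$ lies in $\Fbar$ and has the required property.

Suppose next that $f,g\ne0$, that $\calS$ is triangular, and that a component,
say $f$, is not regular. Write $\topf(f)=\sum_{i\ge j}c_it^i\xi^{m-i}$ with
$c_j\ne0$; then $j\ge1$. The curve $\gamma(s)=\tau_sz$ lies in $\Fbar$ by
Lemma~\ref{lem:shear}. By \eqref{eq:top}, the coefficient of $t^{j-1}\D^{m-j+1}$
in $\tau_sf$ is $jc_js+O(s^2)$.

In all other cases Lemma~\ref{lem:restore} applies. Since
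$z\in\calV\setminus\calF$, one of the orders is less than its bound, and the
curve of that lemma has the required property.
\end{proof}

\section{Solutions of the Optimization Problem}
\label{sec:opt}

\subsection{Existence and Uniqueness}

\begin{theorem}[Generic Existence and Uniqueness]
\label{thm:main}
Let $\calS$ be monotone or triangular, and let $1\le D\le\min\{M,N\}$. There is
a non-zero polynomial $\Delta$ on $\calS$ such that the following hold on
$U=\{x\in\calS:\Delta(x)\ne0\}$.
\begin{enumerate}
\item[(i)] For each $x\in U$, the function \eqref{eq:problem} attains its global
minimum over $\calF$ at exactly one pair $P(x)$. Every minimizing sequence
converges to $P(x)$.
\item[(ii)] The pair $P(x)$ and its normalized GCRD $h(x)$ are real analytic
functions of $x\in U$.
\item[(iii)] For each $x\in U$, the relaxed problem also has exactly one global
minimizer.
\end{enumerate}
\end{theorem}

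\begin{proof}
We first show that, for almost all $x$, no nearest point of $\Fbar$ lies outside
$\calF$. Partition $\Fbar\setminus\calF$ according to which coordinates vanish.
There are finitely many parts, all semialgebraic. Let $Z$ be a non-empty part,
and let $H\supseteq Z$ be the linear subspace on which the corresponding
coordinates vanish. Let $E$ be the set of inputs for which some nearest point of
$\Fbar$ lies in $Z$. It is semialgebraic, hence measurable.

Write $x=y+b$ with $y\in H$ and $b\in H^\perp$. For $w\in H$,
\[
\norm{x-w}^2=\norm{y-w}^2+\norm b^2.
\]
So if $z\in Z$ is a nearest point to $x$ in $\Fbar$, it is a nearest point to
$y$ in $\Fbar\cap H$. By Fact~\ref{fact:unique}, applied inside $H$, almost every
$y\in H$ has only one such nearest point $z(y)$.

Fix such a $y$. If $z(y)\notin Z$, there is no $b$ with $y+b\in E$. Otherwise
take the curve $\gamma$ of Proposition~\ref{prop:curve} through $z(y)$. Its
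tangent $v=\gamma'(0)$ does not lie in $H$ and does not depend on $b$. If
$y+b\in E$, then $\norm{y+b-\gamma(s)}^2$ is minimal at $s=0$, and therefore
\[
\ip{b}{v}=\ip{z(y)-y}{v}.
\]
Because $v\notin H$, this equation defines a proper affine hyperplane of
$H^\perp$. By Fubini's theorem $E$ has measure zero.

The inputs with more than one nearest point in $\Fbar$ also form a semialgebraic
set of measure zero. By Fact~\ref{fact:sa}, a single non-zero polynomial
$\Delta$ vanishes on this set and on all the sets $E$. If $\Delta(x)\ne0$, the
nearest point $P(x)$ in $\Fbar$ is unique and lies in $\calF$. A minimizing
sequence is bounded, and each of its limit points is a nearest point in $\Fbar$.
This proves (i).

The map $P$ is semialgebraic. So is the map from $\calF$ to the normalized GCRD.
Indeed, the Euclidean algorithm followed by normalization computes it with a
number of real arithmetic operations and zero tests that is bounded in terms of
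$\calS$. By Fact~\ref{fact:sa}, (ii) holds after $\Delta$ is multiplied by
another non-zero polynomial.

For (iii), we claim that every $z\in\calG$ with non-zero components lies in
$\Fbar$. In the monotone case this is Lemma~\ref{lem:restore}. In the triangular
case, for small $s\ne0$ the pair $\tau_sz$ has regular components and lies in
$\calG$ by Lemma~\ref{lem:shear}. It lies in $\Fbar$ by Lemma~\ref{lem:restore},
and we let $s\to0$. Hence $\calG$ is contained in the closed semialgebraic set
\[
Y=\Fbar\cup(\calS_1\times\{0\})\cup(\{0\}\times\calS_2).
\]
Multiply $\Delta$ by a further factor, so that each $x=(f,g)\in U$ has orders
$M,N$ and a unique nearest point in $Y$. That point is $P(x)$, $(f,0)$ or
$(0,g)$, and all three belong to $\calG$.
\end{proof}

For $x\in U$, the restricted problem over $\calF_\Omega$ thus has the unique
solution $P(x)$ for every $\Omega\ge\norm{h(x)}$. By (ii), one value of $\Omega$
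serves for all inputs in a compact subset of $U$.

The argument also covers the shift and $q$-difference operators mentioned as
future work by \citet{GHK}, for $q>0$.

\begin{corollary}
For monotone $\calS$, Theorem~\ref{thm:main} holds with the commutation rule
$\D y=\varphi(y)\D+\vartheta(y)$, where $\varphi$ is the substitution
$t\mapsto\alpha t+\beta$ with $\alpha>0$, and $\vartheta$ is an $\RR$-linear
$\varphi$-derivation such that $\vartheta(t)$ is a polynomial of degree at most
one.
\end{corollary}

\begin{proof}
Fact~\ref{fact:ore} holds in this ring, and neither $\varphi$ nor $\vartheta$
raises degrees. The only change is in Lemma~\ref{lem:restore}, where $(M-m)f_m$
becomes $p\varphi(f_m)+kf_m$. For $m<M$ this is non-zero, as
$p\alpha^{\deg f_m}+k>0$. The same holds for $g$.
\end{proof}

\subsection{Checkable Conditions for Existence}

The polynomial $\Delta$ is not explicit. The next condition can be checked on a
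given input, and holds for every degree structure and every closed constraint.

\begin{proposition}
\label{prop:small}
Let $\calS$ be any degree structure, $C\subseteq\calS$ a closed set, and
$x=(f,g)\in\calS$.
\begin{enumerate}
\item[(i)] If some $w\in\calG\cap C$ has $\norm{x-w}\le\norm{(f_M,g_N)}$, then
\eqref{eq:problem} attains its minimum over $\calG\cap C$.
\item[(ii)] If some $w\in\calF\cap C$ has
$\norm{x-w}\le\min\{\norm{f_M},\norm{g_N}\}$, then \eqref{eq:problem} attains its
minimum over $\calF\cap C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z=(\ftil,\gtil)$ be a nearest point to $x$ in the closed set $\calV\cap C$.
If $\norm{x-z}=\norm{x-w}$, then $w$ is a minimizer. Otherwise
$\norm{x-z}<\norm{x-w}$. Then at least one of $\ftil_M,\gtil_N$ is non-zero in
case (i), and both are non-zero in case (ii). By Lemma~\ref{lem:rank}(ii), $z$
is feasible.
\end{proof}

The relaxed problem with $D=1$ asks for the nearest pair with any non-trivial
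GCRD. Here one quadratic form gives a test:
\[
Q(f,g)=\ip{f_M}{f_{M-1}}+\ip{g_N}{g_{N-1}}.
\]
Since $\calG$ is invariant under scaling, we may assume $\norm x=1$.

\begin{theorem}
\label{thm:quadric}
Let $D=1$, $d_M=\max_id_i$ and $e_N=\max_je_j$. If $x=(f,g)\in\calS$ has
$\norm x=1$ and $Q=Q(x)\ne0$, then the relaxed problem has a global minimizer.
Every minimizer $z=(\ftil,\gtil)$ satisfies
\[
\norm{x-z}^2\le\norm{(f_M,g_N)}^2-\frac{Q^2}{2},
\qquad
\norm{(\ftil_M,\gtil_N)}\ge\frac{Q^2}{4}.
\]
\end{theorem}

\begin{proof}
Put $b_j=(f_{M-j},g_{N-j})$, where coefficients of negative index are zero. Let
$\alpha=\norm{b_0}$ and $\beta=(\sum_{j\ge1}\norm{b_j}^2)^{1/2}$. Then
$\alpha^2+\beta^2=1$ and $|Q|=|\ip{b_0}{b_1}|\le1/2$.

Set $s=-Q/2$, and form $w$ from $x$ by replacing $b_0$ with
$-\sum_{j\ge1}s^jb_j$. The hypothesis on $d_M,e_N$ gives $w\in\calS$. Both
components of $w$ annihilate $e^{t/s}$, so they are right divisible by $\D-1/s$,
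and $w\in\calG$. By the Cauchy--Schwarz inequality,
\[
\norm{x-w}^2=\Bigl\|\sum_{j\ge0}s^jb_j\Bigr\|^2
\le\alpha^2+2sQ+\frac{s^2}{1-s^2}\,(2\alpha\beta+\beta^2).
\]
Now $|s|\le1/4$ and $2\alpha\beta+\beta^2\le(1+\sqrt5)/2$, so the last term is at
most $2s^2$. Thus $\norm{x-w}^2\le\alpha^2-Q^2/2$, and
Proposition~\ref{prop:small}(i) gives a minimizer. For any minimizer,
\[
\norm{(\ftil_M,\gtil_N)}\ge\alpha-\sqrt{\alpha^2-Q^2/2}
\ge\frac{Q^2}{4\alpha}\ge\frac{Q^2}{4}.\qedhere
\]
\end{proof}

The input $f=\D^2-2\D+1$, $g=\D^2+2\D+2$ of \citet[Example~3.5]{GHK} has no
solution, and indeed $Q=-2+2=0$. Changing just one of its leading or subleading
coefficients, by any amount, makes the relaxed problem solvable.

\subsection{Sensitivity and Newton Iteration}

Assume the hypotheses of Theorem~\ref{thm:main}. For $x\in U$, the operator norm
$\kappa(x)=\norm{P'(x)}$ is the absolute condition number of the nearest pair.
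By the proof of that theorem, $P$ is the projection onto the closed set $\Fbar$,
so known methods for such projections apply. We use the convex function of
\citet{Asp69} and the following inequality.

\begin{fact}[{\citealp[Theorem~2]{HS14}}]
\label{fact:stein}
Let $P$ be the nearest point map of a non-empty closed subset of $\RR^\eta$, and
let $x$ be Gaussian with mean $\bar x$ and covariance $\sigma^2I$, $\sigma>0$.
Then
$\mathbb E\operatorname{tr}P'(x)\le
\sigma^{-2}\,\mathbb E\ip{x-\bar x}{P(x)-\bar x}$.
\end{fact}

\begin{corollary}
\label{cor:newton}
Let $\calS$ be monotone or triangular.
\begin{enumerate}
\item[(i)] Let $x\in U$. Let $\mu$ be a smooth map from an open subset of
$\RR^\nu$ into $\calF$, with $\mu(\theta_0)=P(x)$ and with Jacobian $J$ of full
column rank at $\theta_0$. Then $\Phi(\theta)=\norm{x-\mu(\theta)}^2$ satisfies
\[
\kappa(x)\,\nabla^2\Phi(\theta_0)\succeq2J^TJ\succ0.
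\]
Newton iteration for $\Phi$ therefore converges quadratically to $\theta_0$ from
all sufficiently close starting points.
\item[(ii)] If $\bar x\in\calS$ has distance $\delta$ from $\calF$, and $x$ is
Gaussian with mean $\bar x$ and covariance $\sigma^2I$, then
$\mathbb E\,\kappa(x)\le2\eta+\sqrt\eta\,\delta/\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\psi(x)=\max_{w\in\Fbar}(\ip xw-\norm w^2/2)$ is convex. On $U$
the maximum is attained at $P(x)$, so $P(x)$ is a subgradient and $\psi$ is
analytic. Hence $P=\nabla\psi$ on $U$, and $P'(x)$ is symmetric and positive
semidefinite.

For (i), put $z=P(x)$ and take $L>\kappa(x)$. For $w\in\Fbar$ and small $v$,
\[
\ip{x+v}{w}-\tfrac12\norm w^2\le\psi(x+v)\le\psi(x)+\ip zv+\tfrac L2\norm v^2.
\]
For $w$ near $z$, the choice $v=(w-z)/L$ gives
\[
\norm{x-w}^2-\norm{x-z}^2\ge\norm{w-z}^2/L.
\]
Substitute $w=\mu(\theta)$, compare second-order terms at $\theta_0$, and let
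$L$ decrease to $\kappa(x)$.

For (ii), almost surely $x\in U$ and $\kappa(x)\le\operatorname{tr}P'(x)$. The
triangle inequality gives $\norm{P(x)-\bar x}\le\delta+2\norm{x-\bar x}$. Now
apply Fact~\ref{fact:stein}, with $\mathbb E\norm{x-\bar x}^2=\eta\sigma^2$.
\end{proof}

\citet[Corollary~3.7]{GHK} obtain a positive definite Hessian at zero residual,
and by continuity at sufficiently small residuals. Part (i) puts no condition on
the residual. It applies to their parametrization
$(h,f^*,g^*)\mapsto(f^*h,g^*h)$ whenever that map takes values in $\calS$ and
passes through the optimum with full-rank Jacobian.

\section{Inputs Without an Approximate GCRD}
\label{sec:fail}

\subsection{The Size of the Exceptional Set}

\begin{theorem}
\label{thm:sharp}
Let $\calS$ be uniform, with any $d\ge0$ and $1\le D\le\min\{M,N\}$. There is a
non-empty smooth submanifold of codimension one in $\calS$, consisting of inputs
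of orders $M,N$, on which neither the main problem nor the relaxed problem has a
minimizer. For $D=1$, the Zariski closure of the set of inputs for which the
relaxed problem has no minimizer is the quadric $Q=0$.
\end{theorem}

\begin{proof}
Put $p=M-D$, $q=N-D$ and $\rho=D+(p+q+2)(d+1)$. We show that $\calV$ is a
manifold of dimension $\rho$ near
\[
z_0=\bigl(t^d(\D+1)^p\D^{D-1},\ \D^{N-1}\bigr),
\]
and then move its infeasible points along the normal directions.

\emph{The tangent space.} The GCRD of $z_0$ is $\D^{D-1}$. By
Lemma~\ref{lem:rank}, the left nullspace of $S_D(z_0)$ has dimension one. It is
spanned by
\[
(u,v)=\bigl(\D^qt^{-d},\ -(\D+1)^p\bigr).
\]
Let $T$ be the common kernel of the differentials at $z_0$ of the defining
equations of $\calV$, and let $\dot z=(\dot f,\dot g)\in T$. An invertible row
operation over $K$, independent of $s$, replaces one row of $S_D(z_0+s\dot z)$
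by the coefficient vector of $s(u\dot f+v\dot g)$. The other rows are
independent at $s=0$. All maximal minors have zero derivative at $s=0$, so
$u\dot f+v\dot g$ lies in the row space of $S_D(z_0)$. In particular,
\begin{equation}
\label{eq:tangent}
u\dot f+v\dot g\in\operatorname{span}_K\{\D^{D-1},\dots,\D^{M+N-D-1}\}.
\end{equation}

The coefficient of $\D^{M+N-D}$ gives $\dot f_M=t^d\dot g_N$. Hence
$(\dot f_M,\dot g_N)$ is a real multiple of $(t^d,1)$. Next apply
\eqref{eq:tangent} to a polynomial $y$ of degree at most $D-2$:
\[
\D^q\bigl(t^{-d}\dot f(y)\bigr)=(\D+1)^p\bigl(\dot g(y)\bigr).
\]
The right side is a polynomial, and differentiation does not remove a pole. So
$t^d$ divides $\dot f(y)$. Taking $y=1,t,\dots,t^{D-2}$ in turn shows that
$\dot f_0,\dots,\dot f_{D-2}$ are real multiples of $t^d$. They determine
$\dot g_0,\dots,\dot g_{D-2}$, because $\D+1$ is injective on polynomials. There
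remain $p+q+2$ coefficients, each of degree at most $d$. Thus $\dim T\le\rho$.

\emph{A chart.} Let $\mu(h,f^*,g^*)=(f^*h,g^*h)$. Here $h\in\RR[\D]$ has order at
most $D$ and $h_{D-1}=1$, while $f^*,g^*\in W$ have orders at most $p,q$ and
degree at most $d$ in $t$. There are $\rho$ parameters. The image lies in
$\calG$ when $h_D\ne0$, and so always lies in $\calV$. The point
$\theta_0=(\D^{D-1},t^d(\D+1)^p,\D^q)$ is mapped to $z_0$.

A vector in the kernel of $\mu'(\theta_0)$ satisfies
\[
\dot f^*\D^{D-1}+t^d(\D+1)^p\dot h=0,\qquad \dot g^*\D^{D-1}+\D^q\dot h=0.
\]
In the first equation, the coefficient of $\D^M$ gives $\dot h_D=0$, and those
of $1,\dots,\D^{D-2}$ give $\dot h_0=\dots=\dot h_{D-2}=0$. So $\dot h=0$, and
then $\dot f^*=\dot g^*=0$. Hence $\mu$ is an immersion at $\theta_0$.

Choose $\eta-\rho$ defining equations with independent differentials at $z_0$.
Near $z_0$ they cut out a manifold of dimension $\rho$ that contains $\calV$.
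The immersion $\mu$ covers a neighbourhood of $z_0$ in this manifold. So $\calV$
agrees with it near $z_0$, the map $\mu$ is a chart, and $T$ is the tangent
space.

\emph{The exceptional inputs.} In a small such chart, let $Z$ be the
hypersurface $h_D=0$. Its complement lies in $\calF$, so $Z\subseteq\Fbar$.
Points of $Z$ have orders $M-1,N-1$, and the left nullity of $S_D$ is at most
one near $z_0$. By Lemma~\ref{lem:rank}(i) their GCRD has order at most $D-1$.
Thus $Z\cap\calG=\emptyset$.

Consider $z\in\calV$ near $z_0$ and small vectors $b$ normal to $\calV$ at $z$.
By the tubular neighbourhood theorem, $(z,b)\mapsto z+b$ is a diffeomorphism
onto an open set, and $z$ is the unique nearest point to $z+b$ in $\calV$. The
points $z+b$ with $z\in Z$ form a smooth hypersurface $\Sigma$. Their distance
to $\calF$, and to $\calG$, is $\norm b$, and it is not attained. Since $T$
contains neither $(\D^M,0)$ nor $(0,\D^N)$, some normal vector at $z_0$ has both
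of these coordinates non-zero. So a non-empty open part of $\Sigma$ has orders
$M,N$.

Finally let $D=1$. By Theorem~\ref{thm:quadric}, every input without a relaxed
minimizer has $Q=0$. The form $Q$ has rank $4(d+1)$ and is therefore
irreducible. As $\dim\Sigma=\eta-1$, every polynomial vanishing on $\Sigma$ is a
multiple of $Q$.
\end{proof}

\subsection{Two Examples}

The first example shows that Theorem~\ref{thm:main} needs a hypothesis on the
degree structure.

\begin{example}[Failure on an open set]
\label{ex:open}
Let $M=N=3$ and $D=1$, and give both operators the degree bounds
$(0,0,-\infty,0)$. This is the degree structure of
\[
f=\D^3+2\D+2,\qquad g=\D^3+2\D-2.
\]
We claim that no input in a neighbourhood of this pair in $\calS$ has a nearest
point in $\calF$ or in $\calG$.

Write an input as $x=a\D^3+b\D+c$ with $a,b,c\in\RR^2$, and let $\sigma$ be the
least singular value of the matrix $(b\ c)$. The conditions
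\begin{equation}
\label{eq:open}
\sigma>\norm a,\qquad \ip ac^2<2\ip ab\,(\sigma^2-\norm a^2),\qquad b_1b_2\ne0
\end{equation}
are open. They hold for the pair above, where $\sigma^2=8$, $\norm a^2=2$,
$\ip ab=4$ and $\ip ac=0$. Assume \eqref{eq:open}. For small $s\ne0$, the pair
$-(s^2b+s^3c)\D^3+b\D+c$ lies in $\calF$, and its distance from $x$ tends to
$\norm a$ as $s\to0$. It remains to show that $\norm{x-z}>\norm a$ for every
$z=\tilde a\D^3+\tilde b\D+\tilde c$ in $\calG$.

If $\tilde b,\tilde c$ are dependent, then $\norm{x-z}\ge\sigma>\norm a$.
Suppose they are independent. For constant coefficients the GCRD is the ordinary
GCD, so the components of $z$ have a common complex root. It is non-zero because
$\tilde c\ne0$, and its reciprocal $s$ satisfies
$\tilde a+s^2\tilde b+s^3\tilde c=0$. By independence $s^2$ and $s^3$ are real,
so $s$ is real. The Cauchy--Schwarz inequality gives
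$(1+s^4+s^6)\norm{x-z}^2\ge\norm{a+s^2b+s^3c}^2$, and therefore
\[
(1+s^4+s^6)\bigl(\norm{x-z}^2-\norm a^2\bigr)
\ge s^2\bigl(2\ip ab+2\ip ac\,s+(\sigma^2-\norm a^2)s^2\bigr).
\]
By \eqref{eq:open}, the quadratic factor has a positive leading coefficient and
a negative discriminant. This proves the claim.
\end{example}

The second example shows that a bound on the GCRD does not by itself preserve
the orders. Read with exact orders, the statement of \citet[Theorem~3.3]{GHK}
therefore needs a further hypothesis. None of our proofs relies on it.

\begin{example}[Loss of order with a bounded GCRD]
Take the uniform structure with $M=2$, $N=D=1$ and $d=0$. Then $\calV$ is
defined by $f_2g_0^2-f_1g_0g_1+f_0g_1^2=0$. At $z=(\D-1,\D-1)$ the gradient of
this polynomial is $b=(\D^2+\D+1,\,-\D-1)$. For small $\varepsilon\ne0$, the
input $z+\varepsilon b$ has orders $2,1$, and its unique nearest point in
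$\calV$ is $z\notin\calF$. However, $z$ is the limit of the pairs
$((1+s\D)(\D-1),\D-1)\in\calF$, all of which have GCRD $\D-1$. So the infimum
over $\calF_\Omega$ is not attained for any $\Omega\ge\sqrt2$.
\end{example}

\section{Conclusion}

For monotone and triangular degree structures, the real approximate GCRD problem
is globally well posed outside a proper algebraic set, with no bound on the GCRD
or the residual. For uniform structures the inputs without a solution have
codimension exactly one. For a sparse structure they can fill an open set.

We have not classified the degree structures for which a solution exists
generically. In particular, we do not know whether it suffices that all $d_i$
and $e_j$ be non-negative. It would also be useful to have an explicit test like
Theorem~\ref{thm:quadric} for $D\ge2$. Finally, Corollary~\ref{cor:newton} is a
local statement, and finding a starting point close to the global minimizer
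remains a separate algorithmic problem.

\end{document}
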